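# Local Minima of Low-Rank Wasserstein Generators on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models map a low-dimensional Gaussian vector to the data space and are often trained with a Wasserstein loss. For linear generators and Gaussian data, training reduces to principal component analysis (PCA). For other data, the quality of local minima under a latent bottleneck has remained unknown. We give guarantees that are independent of the ambient dimension. For every distribution with finite variance, each local minimizer with $r\ge2$ latent coordinates matches the best generator with $k\le r$ coordinates, up to an $\widetilde O(\sqrt{k/r})$ fraction of the variance. For log-concave data, it explains a universal fraction of the variance explained by rank-$r$ PCA. On any $n$ training points, it explains at least a $1-6\sqrt{\log n/r}$ fraction of what the best linear generator of any rank explains. The order $\log n$ is necessary: we construct datasets of size $e^{O(r)}$ with local minima that lose a constant factor.

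## 1 Introduction

Wasserstein generative adversarial networks (Arjovsky et al., 2017) fit a generator by minimizing a transport distance to the data. The generator usually has far fewer inputs than outputs, and it is trained by local search. A basic question is therefore how much a local minimizer can lose against the best generator.

The standard benchmark is the linear-quadratic-Gaussian model of Feizi et al. (2020). They showed that, for Gaussian data, the optimal linear generator with $r$ inputs performs rank-$r$ PCA. Reshetova et al. (2024) treated entropic regularization. Bréchet et al. (2023) classified the critical points under a rank constraint and showed, for a smoothed loss, that local minimizers are global. These analyses use closed formulas for transport between two Gaussians.

Less is known when the data are not Gaussian, as is the case for every finite training set. Huang et al. (2025) took up this problem and obtained solutions in one dimension, together with asymptotic results for sliced distances. Wang and Wei (2026) showed that the nearest Gaussian need not share the principal axes of the data, and proposed a numerical method. To our knowledge, no guarantee is available for local minimizers of the rank-constrained problem on general data.

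The theory of low-rank factorization does not supply one. Rank constraints can create spurious minima even for convex losses (Trager et al., 2020). Extra columns are known to help for certain semidefinite programs (Mei et al., 2017) and for smooth, strongly convex losses (Zhang, 2022). The Wasserstein loss is not such a program, and it has no uniform bound on its condition number.

In this paper, we show that a moderate latent dimension makes every local minimizer nearly optimal, whatever the data. A latent dimension of $\widetilde O(k/\varepsilon^2)$ suffices to compete with rank $k$ on any distribution. On $n$ points, $36\log n/\varepsilon^2$ suffices to compete with every rank. We also show that spurious minima exist for every latent dimension, and that the order $\log n$ cannot be lowered.

The proofs adapt several classical ideas. We vary couplings by measure-preserving flows, in the spirit of Brenier (1991), and average second-order conditions over latent directions, as in Mei et al. (2017). We then use the $L^2$ method of Hörmander (1965), the martingale approach to singular integrals of Bañuelos and Wang (1995), and a path argument like that of Diaconis and Stroock (1991).

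Section 2 sets up the problem and the tools, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Method

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_v$ for the $v$-th unit vector and $[r]=\{1,\dots,r\}$. The standard Gaussian density in any dimension is $\gamma$. The constants $c,C>0$ are universal, and $a\lesssim b$ means $a\le Cb$. For a square-integrable random vector $X$, let
$$\mathcal M(X)=\max \mathbb E\langle X,Z\rangle ,$$
where the maximum runs over couplings with a standard Gaussian vector $Z$ of the same dimension.

### 2.1 Model Assumptions

**Assumption 2.1.** The data vector $Y\sim\nu$ in $\mathbb R^d$ has mean zero and $0<\mathbb E|Y|^2<\infty$.

This assumption holds throughout. Centering is no restriction, since an intercept separates from the loss and equals $\mathbb EY$ at any local minimum. A matrix $A\in\mathbb R^{d\times r}$ generates $AZ$ with $Z\sim N(0,I_r)$. Its loss and its *explained variance* are
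$$\mathcal L(A)=W_2^2\big(N(0,AA^\top),\nu\big),\qquad g(A)=\mathbb E|Y|^2-\mathcal L(A).$$
Let $G_k$ be the maximum of $g$ over $\mathbb R^{d\times k}$, so that $G_d$ is the optimum over all latent dimensions. Let $\Lambda_k$ be the sum of the $\min(k,d)$ largest eigenvalues of $\operatorname{Cov}(Y)$.

### 2.2 Optimality Conditions

Let $\mathcal K_r$ be the compact convex set of matrices $\mathbb E[YZ^\top]$, taken over all couplings of $Y$ with $Z\sim N(0,I_r)$.

**Proposition 2.1.** *We have*
$$\mathcal L(A)=\mathbb E|Y|^2+\min_{K\in\mathcal K_r}\big(\|A-K\|_F^2-\|K\|_F^2\big),\tag{2.1}$$
$$G_k=\max_{K\in\mathcal K_k}\|K\|_F^2=\max_{B\in\mathbb R^{d\times k},\ \|B\|_F=1}\mathcal M(B^\top Y)^2\le\Lambda_k .$$
*If $A$ is a local minimizer of $\mathcal L$, then every optimal coupling satisfies $\mathbb E[YZ^\top]=A$. Moreover, $g(A)=\|A\|_F^2>0$, and $A$ is a local maximizer of $\|\cdot\|_F$ on $\mathcal K_r$.*

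By Brenier's theorem, an optimal coupling satisfies $A^\top Y=\nabla\varphi(Z)$ for a convex function $\varphi$ on $\mathbb R^r$. In general, the Hessian $D^2\varphi$ is only a matrix-valued measure. For a vector-valued measure $J$, define
$$\|J\|_\varphi^2=\inf\left\{\int\gamma\,d\omega:\ \begin{pmatrix}D^2\varphi&J\\J^\top&\omega\end{pmatrix}\succeq0\text{ as a measure}\right\}.$$
For smooth objects with $H=\nabla^2\varphi\succ0$, this equals $\mathbb E[J^\top H^{-1}J]$.

**Proposition 2.2.** *Let $A$ be a local minimizer, with optimal coupling $(Y,Z)$ and potential $\varphi$. Fix $u\in\mathbb R^d$ and $v\in[r]$. Put $U=\langle u,Y\rangle$ and $\bar U(z)=\mathbb E[U\mid Z=z]$. Then:*

*(a) $\mathbb E|U-\bar U(Z)|\le\sqrt{2\pi}\,|u|\,|Ae_v|$.*

*(b) There is a vector-valued measure $J$ with $\|J\|_\varphi\le|u|$ such that $\bar Ue_v+J$ is curl-free in the sense of distributions.*

### 2.3 Comparison between a Local Minimizer and Other Generators

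The next inequality turns these local conditions into a bound on every competing coupling. Let $T_L$ be the map that sets to zero each coordinate whose absolute value exceeds $L$.

**Proposition 2.3.** *Let $\varphi$ be convex on $\mathbb R^p$ with $\nabla\varphi\in L^2(\gamma)$, and let $F\in L^1(\gamma;\mathbb R^k)$ have locally bounded variation. For every $L>0$ and every coupling of $Z\sim N(0,I_p)$ with $Z'\sim N(0,I_k)$,*
$$\mathbb E\langle F(Z),T_LZ'\rangle\le\Big(\int\gamma\,d\Delta\varphi\Big)^{1/2}\Big(\sum_{i=1}^k\|DF_i\|_\varphi^2\Big)^{1/2},$$
*whenever the last sum is finite.*

## 3 Theoretical Analysis

We first give guarantees for local minimizers, and then examples that mark their limits.

### 3.1 Theoretical Properties of Local Minimizers

Put $\kappa_k=\Lambda_k/G_k\ge1$. This ratio equals one for Gaussian data.

**Theorem 3.1.** *Let $r\ge2$, and let $A\in\mathbb R^{d\times r}$ be a local minimizer of $\mathcal L$. For every $k\in[r]$,*
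$$g(A)\ge G_k\left\{1+C\sqrt{\frac kr}\,\log^{3/2}\Big(e+\frac{\kappa_kr}{k}\Big)\right\}^{-2}.$$

The ratio $\kappa_k$ disappears when the error is measured additively, and it is bounded for log-concave data.

**Corollary 3.1.** *In the setting of Theorem 3.1:*

*(a) For every $\nu$,*
$$\mathcal L(A)\le\min_{B\in\mathbb R^{d\times k}}\mathcal L(B)+C\Lambda_k\sqrt{\frac kr}\,\log^{3/2}\Big(e+\frac rk\Big).$$

*(b) If $\nu$ is log-concave, then $c\Lambda_r\le g(A)\le\Lambda_r$.*

Both results are proved in Supplementary S4.1. Part (b) extends the link with PCA, up to a universal constant, from global minimizers on Gaussian data to all local minimizers on log-concave data.

On a finite training set, a local minimizer also competes with generators that have no bottleneck.

**Theorem 3.2.** *Let $\nu$ be the empirical measure of at most $n$ points, with repetitions allowed. Every local minimizer $A\in\mathbb R^{d\times r}$ of $\mathcal L$ satisfies*
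$$g(A)\ge\Big(1-6\sqrt{\frac{\log n}{r}}\Big)G_d .$$

**Remark 3.1.** Theorem 3.2, proved in Supplementary S4.2, needs no separation, genericity or eigengap. The optimal coupling divides the latent space into convex cells. A facet of Gaussian area at least $n^{-5}$ has variance close to one in most directions when $r\gg\log n$. On such a facet, an existing latent coordinate is almost as useful as a new one. The main difficulty is to show that the smaller facets carry little weight, even when projected data points nearly coincide.

### 3.2 Comparison with the Gaussian Case

The exact optimality found for Gaussian data fails in general. The proof is in Supplementary S4.3.

**Theorem 3.3.** *(a) For every $\varepsilon>0$, there are four points in $\mathbb R^2$ with $\kappa_1\le\pi/2$ and a local minimizer $A\in\mathbb R^{2\times1}$ with $g(A)\le\varepsilon G_1$.*

*(b) There are universal constants $\theta<1$ and $N$ such that, for every $r\ge2$, some dataset of $N^r$ points in $\mathbb R^{2r}$ has a local minimizer $A\in\mathbb R^{2r\times r}$ with $g(A)\le\theta G_r$.*

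Part (a) shows that Theorem 3.1 needs $r\ge2$. Part (b) matches the order in Theorem 3.2. For $\varepsilon<1-\theta$ and large $n$, consider the smallest $r$ that guarantees $g(A)\ge(1-\varepsilon)G_r$ for all local minimizers on all datasets of at most $n$ points. This $r$ lies between $c\log n$ and $\lceil36\log n/\varepsilon^2\rceil$.

## 4 Discussion and Conclusion

A latent bottleneck creates spurious minima on non-Gaussian data, but their cost can be bounded without reference to the ambient dimension. On a training set, a logarithmic number of latent coordinates is necessary and sufficient for uniform near-optimality.

Several questions remain. We have not shown that the dependence on $\varepsilon$ or the logarithmic factor in Theorem 3.1 is optimal. Our statements concern exact local minimizers of the Wasserstein loss, so they give no convergence rate for training and do not cover restricted discriminators. Nonlinear generators will also need new ideas, because (2.1) relies on linearity.

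## References

- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Arjovsky, M., Chintala, S. and Bottou, L. (2017). Wasserstein generative adversarial networks. *ICML*.
- Bañuelos, R. and Wang, G. (1995). Sharp inequalities for martingales with applications to the Beurling–Ahlfors and Riesz transforms. *Duke Math. J.*
- Bréchet, P., Papagiannouli, K., An, J. and Montúfar, G. (2023). Critical points and convergence analysis of generative deep linear networks trained with Bures–Wasserstein loss. *ICML*.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*
- Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*
- Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*
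- Demailly, J.-P. (2012). *Complex Analytic and Differential Geometry*.
- Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*
- Feizi, S., Farnia, F., Ginart, T. and Tse, D. (2020). Understanding GANs in the LQG setting. *IEEE J. Sel. Areas Inf. Theory*.
- Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*
- Huang, Y.-J., Shen, H.-H., Huang, Y.-C., Lin, W.-Y. and Lin, S.-C. (2025). On optimal solutions of classical and sliced Wasserstein GANs with non-Gaussian data. arXiv:2509.06505.
- Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*
- Mei, S., Misiakiewicz, T., Montanari, A. and Oliveira, R. I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Reshetova, D., Bai, Y., Wu, X. and Özgür, A. (2024). Understanding entropic regularization in GANs. *JMLR*.
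- Trager, M., Kohn, K. and Bruna, J. (2020). Pure and spurious critical points: a geometric study of linear networks. *ICLR*.
- Wang, B. and Wei, P. (2026). Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.
- Wang, G. (1995). Differential subordination and strong differential subordination for continuous-time martingales and related sharp inequalities. *Ann. Probab.*
- Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

---

# Supplementary Material

## S1 Notation

The operator $\mathbb E_v$ integrates out $z_v$ against the one-dimensional Gaussian density. It acts on functions and on measures. Let $\varphi$ be convex with $\nabla\varphi\in L^2(\gamma)$, and put $\tau=\gamma\,\Delta\varphi$. Let $q\ge0$ be $C^1$, with $q$ and $\nabla q$ of polynomial growth. Integration by parts with cutoffs gives
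$$\int q\gamma\,d(\partial_v^2\varphi)=\mathbb E\big[\partial_v\varphi\,(Z_vq-\partial_vq)\big].\tag{S1}$$
In particular, $\tau$ has finite moments of all orders. The Cauchy–Schwarz inequality gives, for any Borel $q$,
$$\int|q|\gamma\,d|J_l|\le\Big(\int q^2\gamma\,d(\partial_l^2\varphi)\Big)^{1/2}\|J\|_\varphi.\tag{S2}$$
At a local minimizer, (S1) and Proposition 2.1 give
$$\int\gamma\,d(\partial_v^2\varphi)=|Ae_v|^2,\qquad \tau(\mathbb R^r)=g(A).\tag{S3}$$

## S2 Proof of Section 2.2

**Proof of Proposition 2.1.** Every coupling of $Y$ with $AZ$ lifts to a coupling with $Z$. Expanding $\mathbb E|Y-AZ|^2$ gives (2.1). Minimizing over $A$ first gives $G_k=\max\|K\|_F^2$. The second formula follows from $\max_K\langle B,K\rangle=\mathcal M(B^\top Y)$. If $\Pi$ projects onto the column space of $K\in\mathcal K_k$, Bessel's inequality gives $\|K\|_F^2\le\mathbb E|\Pi Y|^2\le\Lambda_k$.

Let $A$ be a local minimizer and let $K_0$ attain (2.1). The quadratic $A'\mapsto\mathbb E|Y|^2+\|A'-K_0\|_F^2-\|K_0\|_F^2$ lies above $\mathcal L$ and touches it at $A$. It therefore has a local minimum at $A$. Hence $K_0=A$ and $g(A)=\|A\|_F^2$.

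If $A=0$, all couplings are optimal, so $\mathcal K_r=\{0\}$, which contradicts Assumption 2.1. Finally, for $K\in\mathcal K_r$ near $A$, we have $\|K\|_F^2\le g(K)\le g(A)=\|A\|_F^2$. ∎

**Proof of Proposition 2.2.** (a) Let $m$ be a conditional median of $U$ given $Z$. Randomizing on ties, choose a sign $\epsilon$ with $\mathbb E[\epsilon\mid Z]=0$ and $\epsilon(U-m)=|U-m|$. Put $\xi=\epsilon|\xi'|$, where $\xi'$ is an independent standard Gaussian. Then $\xi$ is standard Gaussian and independent of $Z$.

Replacing $Z_v$ by $Z_v\cos t+\xi\sin t$ gives another coupling. Its cross-moment differs from $A$ only in column $v$, which becomes $Ae_v\cos t+\mathbb E[Y\xi]\sin t$. The squared norm has a local maximum at $t=0$, so $|\mathbb E[Y\xi]|\le|Ae_v|$. Therefore
$$\mathbb E|U-\bar U|\le2\,\mathbb E|U-m|=\sqrt{2\pi}\,\mathbb E[U\xi]\le\sqrt{2\pi}\,|u|\,|Ae_v|.$$

(b) Write $D^2\varphi=H\,\Delta\varphi$ with $H\succeq0$. Let $w$ be a smooth, compactly supported vector field with $\operatorname{div}(\gamma w)=0$. Its flow $\Psi_t$ preserves the Gaussian measure. Thus $\|\mathbb E[Y\Psi_t(Z)^\top]\|_F^2$ has a local maximum at $t=0$. Differentiating twice gives
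$$\|\mathbb E[Yw^\top]\|_F^2\le-\mathbb E\langle\nabla\varphi,(w\cdot\nabla)w\rangle=-\sum_{i,j}\int\partial_i\varphi\,\partial_j(\gamma w_iw_j)\,dz=\int w^\top Hw\,d\tau.$$
Hence $w\mapsto\mathbb E[\bar Uw_v]$ has norm at most $|u|$ for the seminorm on the right. The Riesz theorem gives a field $\eta$ with $\int\eta^\top H\eta\,d\tau\le|u|^2$ such that
$$\mathbb E[\bar Uw_v]+\int\eta^\top Hw\,d\tau=0\quad\text{for all such }w.$$
Set $J=H\eta\,\Delta\varphi$. The choice $\omega=\eta^\top H\eta\,\Delta\varphi$ shows that $\|J\|_\varphi\le|u|$. Testing with $\gamma w=(\partial_j\zeta)e_i-(\partial_i\zeta)e_j$ for $\zeta\in C_c^\infty$ shows that $\bar Ue_v+J$ is curl-free. ∎

## S3 Proof of Section 2.3

**Proof of Proposition 2.3.** First suppose that $\varphi$ is smooth, $H=\nabla^2\varphi\succeq\delta I$ with $\delta>0$, and $F\in C_c^\infty$. Put
$$m_0=\mathbb E\operatorname{tr}H=\mathcal M(\nabla\varphi(Z)),\qquad\Theta=\sum_i\mathbb E[\nabla F_i^\top H^{-1}\nabla F_i],$$
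and let $X_t=(\nabla\varphi(Z),tF(Z))$. Apply Lemma S5.1 to the vector $X_1$, along the segment from $\operatorname{diag}(I_p,0)$ to $\operatorname{diag}(0,I_k)$. By homogeneity of $\mathcal M$,
$$\mathcal M(X_t)\ge\frac{m_0+t^2\mathcal M(F(Z))}{\sqrt{1+t^2}}.\tag{S4}$$

For an upper bound, let $\mathcal D(z,x)=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle\ge\delta|z-x|^2/2$. For all $x,z,z'$,
$$\langle z,\nabla\varphi(x)\rangle+t\langle z',F(x)\rangle\le\varphi(z)+\varphi^*(\nabla\varphi(x))+t\langle z',F(z)\rangle+R_t(z,z'),$$
where $R_t(z,z')=\sup_x\{t\langle z',F(x)-F(z)\rangle-\mathcal D(z,x)\}$. We have $0\le R_t\le t^2\operatorname{Lip}(F)^2|z'|^2/(2\delta)$. The supremum is attained within $O(t)$ of $z$, so Taylor's formula gives
$$t^{-2}R_t\to\tfrac12\Big(\sum_iz_i'\nabla F_i\Big)^\top H^{-1}\Big(\sum_iz_i'\nabla F_i\Big).$$
Take expectations under any coupling of a standard Gaussian $x$ with a standard Gaussian pair $(z,z')$. The term $\langle z',F(z)\rangle$ has mean zero. Dominated convergence yields $\mathcal M(X_t)\le m_0+t^2\Theta/2+o(t^2)$.

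Comparison with (S4) gives $2\mathcal M(F(Z))\le m_0+\Theta$. Optimizing over multiples of $F$ gives $\mathcal M(F(Z))\le\sqrt{m_0\Theta}$.

Next, multiply the coordinates of $Z'$ that exceed $L$ in absolute value by an independent random sign. The result $Z''$ is standard Gaussian, and $\mathbb E\langle F,T_LZ'\rangle=\mathbb E\langle F,Z''\rangle\le\sqrt{m_0\Theta}$.

Since $T_LZ'$ is bounded, the left side is continuous in $F\in L^1(\gamma)$. This extends the bound to all smooth $F\in L^1(\gamma)$. Indeed, composing each $F_i$ with a smooth, bounded, 1-Lipschitz truncation does not increase $\Theta$. Multiplying the result by a cutoff $\chi(z/R)$ increases $\sqrt\Theta$ by $O(1/R)$, because $H\succeq\delta I$.

For the general case, fix $\rho\in(0,1)$ and let $(P_\rho\mu)(z)=(\mu*N(0,(1-\rho^2)I))(\rho z)$. This operator is positive and smoothing. It preserves integrals against $\gamma$ and satisfies $\nabla P_\rho=\rho P_\rho D$. Apply the smooth case to
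$$\rho^{-2}P_\rho\varphi+\delta|z|^2/2\quad\text{and}\quad\rho^{-1}P_\rho F.$$
The block matrices that define $\|DF_i\|_\varphi$ stay positive semidefinite under $P_\rho$. Hence $\Theta\le\sum_i\|DF_i\|_\varphi^2$, while $m_0=\tau(\mathbb R^p)+p\delta$. Let $\delta\to0$ and $\rho\to1$. ∎

## S4 Proof of Section 3

### S4.1 General Distributions

**Proof of Theorem 3.1.** Write $g=g(A)$ and $\Lambda=\Lambda_k$. We may assume $g\le G_k\le\Lambda$. Put
$$\ell=\log\Big(e+\frac{r\Lambda}{kg}\Big).$$

Choose $B\in\mathbb R^{d\times k}$ with $\|B\|_F=1$ and $\mathcal M(B^\top Y)=\sqrt{G_k}$. After a right rotation, its columns $u_i$ are orthogonal. Put $U_i=\langle u_i,Y\rangle$ and write $\mathbb EU_i^2=|u_i|^2\beta_i$, with $\beta_i=0$ if $u_i=0$. Then $\sum_i\beta_i\le\Lambda$. Glue the optimal coupling $(Y,Z)$ for $A$ to a coupling $(Y,Z')$ with $\sum_i\mathbb E[U_iZ_i']=\sqrt{G_k}$.

*Step 1: an approximation that satisfies Proposition 2.3.* Fix $v\in[r]$ and put $\alpha_v=|Ae_v|+\sqrt{2g/r}$. Some other column of $A$ has squared norm at most $g/(r-1)\le2g/r$. Relabel these two coordinates as $1$ and $2$, so that $|Ae_1|+|Ae_2|\le\alpha_v$.

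Let $J_i$ be the measure from Proposition 2.2(b) for $u_i$ and coordinate $1$. On $\mathbb R^{r-1}$, define
$$F_i=\mathbb E_1(\bar U_i+J_{i,1}),\qquad\bar\varphi=\mathbb E_1(z_1^2\varphi).$$
For $l\ge2$, we have $\partial_l(\bar U_i+J_{i,1})=\partial_1J_{i,l}$. Integration by parts in $z_1$, justified by (S2), gives
$$\partial_lF_i=\mathbb E_1(z_1J_{i,l}).$$
Thus $DF_i$ is a measure, so $F_i$ is a function of locally bounded variation. It lies in $L^1(\gamma)$ by (S2). The function $\bar\varphi$ is convex, with gradient in $L^2(\gamma)$.

Take a block matrix admissible for $\|J_i\|_\varphi$. Delete its first row and column, conjugate by $\operatorname{diag}(z_1I_{r-1},1)$, and apply $\mathbb E_1$. This shows that $\|DF_i\|_{\bar\varphi}\le|u_i|$. Proposition 2.3 now gives
$$\mathbb E\langle F,T_LZ'\rangle\le\Big(\int z_v^2\,d\tau\Big)^{1/2}.\tag{S5}$$

*Step 2: the approximation error.* Decompose
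$$U_i-F_i=(U_i-\bar U_i)+(\bar U_i-\mathbb E_1\bar U_i)-\mathbb E_1J_{i,1}.$$
The first and last terms have $L^1$ norm $O(|u_i|\alpha_v)$, by Proposition 2.2(a), (S2) and (S3). For the middle term, use Proposition 2.2(b) in coordinates $1$ and $2$. By (S2) and (S3), Lemma S5.2 applies with $a=6|u_i|\alpha_v$. Since $\alpha_v\ge\sqrt{g/r}$, we obtain
$$\mathbb E|U_i-F_i|\lesssim|u_i|\,\alpha_v\log(e+r\beta_i/g).$$
The Cauchy–Schwarz inequality and the concavity of $\log^2(e+x)$ give
$$\sum_i\mathbb E|U_i-F_i|\lesssim\alpha_v\sqrt k\,\ell.\tag{S6}$$

Set $L=2\sqrt\ell$. A standard Gaussian $\xi$ satisfies $\|\xi1_{|\xi|>L}\|_2\le2e^{-L^2/8}$. Therefore
$$\mathbb E\langle B^\top Y,Z'-T_LZ'\rangle\le2\sqrt\Lambda\,e^{-\ell/2}\le2\sqrt{kg/r}.$$
Add this to (S5) and $L$ times (S6), and average over $v$. Since $r^{-1}\sum_v\alpha_v\le3\sqrt{g/r}$,
$$\sqrt{G_k}\le\Big(\frac1r\int|z|^2d\tau\Big)^{1/2}+C\sqrt{\frac{kg}r}\,\ell^{3/2}.\tag{S7}$$

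*Step 3: the leading term.* Let $t=2\sqrt{\log(r\Lambda/g)}$ and $\zeta(z)=(|z|-\sqrt r-t)_+$. Gaussian concentration gives $\mathbb P(\zeta>s)\le e^{-t^2/2}e^{-s^2/2}$. Also, $\mathbb E|\nabla\varphi|^2=\mathbb E|A^\top Y|^2\le\Lambda g$. By (S1),
$$\int\zeta^2d\tau\le\sqrt{\Lambda g}\,\big\|(\sqrt r+t+\zeta)\zeta^2+2\zeta\big\|_2\lesssim\sqrt{\Lambda gr}\,e^{-t^2/8}=g.$$
Minkowski's inequality bounds the first term of (S7) by $\sqrt g\,\{1+(t+C)/\sqrt r\}$. Since $t^2\le4(\ell+\log k)\le8k\ell$, we conclude that
$$\sqrt{G_k/g}\le1+C\sqrt{k/r}\,\ell^{3/2}.\tag{S8}$$

Finally, put $\ell_0=\log(e+\kappa_kr/k)$, so that $\ell\le\ell_0+\log(G_k/g)$. As $k\le r$, (S8) implies $G_k/g\lesssim\ell_0^3$. Hence $\ell\lesssim\ell_0$, and substituting this in (S8) proves the theorem. ∎

**Proof of Corollary 3.1.** (a) Theorem 3.1 gives
$$G_k-g(A)\lesssim\Lambda_k\sqrt{k/r}\;\kappa_k^{-1}\log^{3/2}(e+\kappa_kr/k).$$
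For $\kappa\ge1$, we have $\kappa^{-1}\log^{3/2}(e+\kappa x)\lesssim\log^{3/2}(e+x)$.

(b) It suffices to show $G_r\gtrsim\Lambda_r$. Let $\mathsf h$ denote differential entropy. If $\xi$ is standard Gaussian and an increasing map $T$ sends it to a log-concave density, then
$$\mathbb E[\xi T(\xi)]=\mathbb ET'(\xi)\ge\exp\mathbb E\log T'(\xi)=e^{\mathsf h(T(\xi))-\mathsf h(\xi)}.\tag{S9}$$

Write the leading nonzero principal coordinates of $Y$, at most $r$ of them, as $\sqrt{\lambda_i}X_i$. Here $\lambda_1\ge\lambda_2\ge\cdots$ and $X$ is isotropic and log-concave. Let $Z_i$ be the increasing transform of $X_i$ that is standard Gaussian given $X_1,\dots,X_{i-1}$. The $Z_i$ are independent.

Put $t_i=\mathbb E[X_iZ_i]$. By (S9), Jensen's inequality and the chain rule,
$$\prod_{i\le j}t_i\ge e^{\mathsf h(X_1,\dots,X_j)-j\mathsf h(\xi)}.$$
An isotropic log-concave density on $\mathbb R^j$ is bounded by $C^j$ (Klartag and Lehec, 2025), so the right side is at least $c^j$. Thus $\sum_{i\le j}t_i^2\ge c^2j$ for every $j$. Summation by parts gives $G_r\ge\sum_i\lambda_it_i^2\ge c^2\Lambda_r$. ∎

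### S4.2 Finite Training Sets

**Proof of Theorem 3.2.** The bound is vacuous for $r=1$, so let $r\ge2$. Let $y_j$ be the distinct atoms of $\nu$, each of mass at least $1/n$, and put $a_j=A^\top y_j$.

The $a_j$ are distinct. Suppose instead that $a_i=a_j$. On the event $Y\in\{y_i,y_j\}$, we could assign $y_i$ either to the lowest or to the highest values of $Z_1$. Both couplings would be optimal, with different cross-moments. This contradicts Proposition 2.1.

Thus $\varphi$ is a maximum of affine functions with slopes $a_j$, and $Y=y_j$ on the polyhedral cell $P_j$ where the $j$-th function is largest. Let $\Gamma_{ij}=P_i\cap P_j$ range over the facets of dimension $r-1$. Write $\mathbf n_{ij}$ for the unit normal, $S_{ij}$ for the surface measure and $s_{ij}=\int\gamma\,dS_{ij}$. Then
$$D^2\varphi=\sum|a_i-a_j|\,\mathbf n_{ij}\mathbf n_{ij}^\top S_{ij}.$$

For $u\in\mathbb R^d$, put
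$$b_{ij}=\frac{s_{ij}\langle u,y_i-y_j\rangle^2}{|a_i-a_j|},\qquad\mathcal E(u)=\sum b_{ij}.$$
The piecewise constant function $U=\langle u,Y\rangle$ has $\|DU\|_\varphi^2=\mathcal E(u)$. Apply Proposition 2.3 to $F=B^\top Y$ and let $L\to\infty$. With (S3), this gives
$$G_d\le g(A)\max_{|u|=1}\mathcal E(u).\tag{S10}$$

Fix a unit vector $u$ and $v\in[r]$. The measure $J$ in Proposition 2.2(b) is carried by the facets, and $Ue_v+J$ is the gradient of a function of locally bounded variation. Inside $P_j$, this function equals $\langle u,y_j\rangle z_v-f_j$ for a constant $f_j$, and $J$ is its jump part. Consequently,
$$1\ge\sum\frac1{|a_i-a_j|}\int\big(\langle u,y_i-y_j\rangle z_v-f_i+f_j\big)^2\gamma\,dS_{ij}\ge\sum b_{ij}\operatorname{Var}_{ij}(z_v),\tag{S11}$$
where $\operatorname{Var}_{ij}$ refers to the probability measure $\gamma S_{ij}/s_{ij}$.

If $r\ge n$, the centered vectors $a_j$ span a proper subspace. After a rotation, all cells are invariant under translation along $e_r$. Then $\operatorname{Var}_{ij}(z_r)=1$, and (S10) and (S11) give $g(A)=G_d$.

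Now let $r<n$. Lemma S5.3 gives $b_{ij}\le2n^{3/2}s_{ij}\mathcal E(u)$. There are at most $n^2/2$ facets. Those with $s_{ij}<n^{-5}$ therefore contribute at most $\mathcal E(u)/r$ to $\mathcal E(u)$.

On any other facet, $\gamma S_{ij}/s_{ij}$ is a standard Gaussian law in dimension $r-1$, conditioned on an event of probability at least $n^{-5}$. Its relative entropy is at most $5\log n$. Write the trace of its covariance as $(r-1)\vartheta$. The Gaussian maximum-entropy bound gives
$$5\log n\ge\tfrac{r-1}2(\vartheta-1-\log\vartheta)\ge\tfrac{r-1}4(1-\vartheta)_+^2.$$
Summing (S11) over $v$ now yields
$$1\ge\Big(1-\frac1r\Big)^2\Big(1-\sqrt{\frac{20\log n}{r-1}}\Big)\mathcal E(u)\ge\Big(1-\frac2r-\sqrt{\frac{20\log n}r}\Big)\mathcal E(u).$$
Since $n\ge3$, we have $2/r\le\sqrt{2\log n/r}$. As $\sqrt2+\sqrt{20}<6$, the claim follows from (S10). ∎

### S4.3 Spurious Local Minima

**Proof of Theorem 3.3.** (a) Take the points $(-3\alpha,1)$, $(-\alpha,-1)$, $(\alpha,-1)$ and $(3\alpha,1)$, and couple them in this order to the quartile intervals of $Z$. The cross-moment is $A=(m,0)^\top$ with $0<m\le\sqrt5\,\alpha$.

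Every $A'$ near $A$ orders the four points in the same way, so this coupling remains optimal. By (2.1), $\mathcal L(A')=\mathcal L(A)+|A'-A|^2$. Thus $A$ is a local minimizer with $g(A)\le5\alpha^2$. Coupling the second coordinate to $\operatorname{sign}(Z)$ gives $G_1\ge2/\pi$. Also, $\Lambda_1=1$ for small $\alpha$.

(b) *Step 1: two scalar facts.* Let $\xi$ be standard Gaussian and $\mu=\mathcal M(|\xi|)$. Since $\mathsf h(|\xi|)=\mathsf h(\xi)-\log2$ and the transport map is not affine, (S9) is strict and gives $\mu>1/2$. Fix $\sigma\in(1/\mu,2)$.

Let $R(z)=\mathbb P(\xi>z)/\gamma(z)$, so that $R'=zR-1$. Define
$$\psi(z)=\tfrac12\big(|z|+R(|z|)\big),\qquad b(z)=|z|-\psi(z).$$
The function $\psi$ is $C^1$ and Lipschitz, and $b=z\psi'-\psi''$. Integration by parts gives $\mathbb Eb=0$ and $\mathbb E\psi'^2=\mathbb E[\psi b]$. Hence
$$\mathbb E\psi'^2+\mathbb Eb^2=\mathbb E[|\xi|b(\xi)]=\tfrac12-\int_0^\infty z\,\mathbb P(\xi>z)\,dz=\tfrac14.\tag{S12}$$

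*Step 2: the dataset.* Let $h$ be the reciprocal of a large integer. Let $x(z)$ be an odd, nondecreasing step function with values $hj$, $|j|\le h^{-2}$. Place its jump points $t_j$ within $h^2$ of $h(j+\frac12)$, so that all steps have rational Gaussian mass. As $h\to0$, we have $x(\xi)\to\xi$ in $L^2$, and so $m:=\mathbb E[\xi x(\xi)]\to1$.

Put $x_i=x(Z_i)$ and $U_i=|x_i|-\mathbb E|x_i|$. Define
$$Y=(x_1,\dots,x_r,\sigma U_1,\dots,\sigma U_r),\qquad A=\begin{pmatrix}mI_r\\0\end{pmatrix}.$$
The law of $Y$ is the empirical measure of $N^r$ points, where $N$ is a common denominator of the masses. The coupling is optimal for $A$, and $\mathbb E[YZ^\top]=A$. Thus $g(A)=rm^2$.

Coupling each $U_i$ to its own Gaussian gives $G_r\ge r\sigma^2\mathcal M(U_1)^2$. Since $\mathcal M(U_1)\to\mu$, we have $g(A)\le\theta G_r$ for small $h$, with $\theta<1$ independent of $r$.

*Step 3: a second-order bound.* Right rotations leave $\mathcal L$ unchanged. By the polar decomposition of the upper block, it suffices to consider perturbations $E=\binom SB$ with $S$ symmetric.

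Index the atoms $y_x$ by $x=(x_1,\dots,x_r)$. The cells $P_x$ are boxes. Let $l_x$ be the affine pieces of $\varphi$, and put $p_x(z)=\langle E^\top y_x,z\rangle-f_x$, where the constants $f_x$ are linear in $E$. Kantorovich duality, with potential $\max_x(l_x+p_x)$, gives
$$\mathcal M((A+E)^\top Y)\le\|A\|_F^2+\langle A,E\rangle+\sum_{x\ne x'}\int_{P_x}\big(p_{x'}-p_x-(l_x-l_{x'})\big)_+\gamma\,dz.$$

Replace $E$ by $tE$, and rescale the coordinate normal to $\{l_x=l_{x'}\}$ by $t$. By dominated convergence, the last sum is $t^2Q(E)/2+o(t^2)$, where
$$Q(E)=\frac1{mh}\sum_{\text{facets}}\int(p_x-p_{x'})^2\gamma\,dS.$$
The sum is convex in $E$, so this convergence is uniform on bounded sets. It follows that
$$\mathcal L(A+E)-\mathcal L(A)\ge\|E\|_F^2-Q(E)-o(\|E\|_F^2).\tag{S13}$$

*Step 4: the choice of $f$.* The entries $S_{ii}$ and $B_{ii}$ contribute a piecewise affine function of $z_i$ alone. We cancel its jumps exactly by including a function of $x_i$ in $f$. For the other entries, we add
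$$\tfrac12\sum_{i\ne v}S_{iv}x_ix_v+\sigma\sum_{i\ne v}B_{iv}\,\tilde b(x_i)\,x_v,\qquad\tilde b=b-\mathbb Eb(x_1).$$

Let $\Delta_j$ denote the increment of a function from $hj$ to $h(j+1)$. The jump of $p$ across $\{z_i=t_j\}$ is
$$\sum_{v\ne i}\Big\{(hS_{iv}+\sigma B_{iv}\Delta_jb)(z_v-x_v)+\sigma B_{iv}(\Delta_j\psi)z_v-\sigma hB_{vi}\,\tilde b(x_v)\Big\}.$$
The summands are independent and centered. In each one, the last term is even in $z_v$ and the others are odd. Squaring and integrating therefore gives $Q(E)=\sum_{i\ne v}q_h(S_{iv},B_{iv})$, where
$$q_h(s,\beta)=\sum_j\frac{\gamma(t_j)}{mh}\Big\{\mathbb E\big[(hs+\sigma\beta\Delta_jb)(\xi-x(\xi))+\sigma\beta(\Delta_j\psi)\xi\big]^2+\sigma^2\beta^2h^2\,\mathbb E\tilde b(x_1)^2\Big\}.$$

This quadratic form does not depend on $r$. Since $|\Delta_jb|\lesssim h$, the terms containing $\xi-x(\xi)$ vanish as $h\to0$. The remaining terms are Riemann sums, and (S12) gives $q_h(s,\beta)\to\sigma^2\beta^2/4$.

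Because $\sigma<2$, we can fix $h$, independently of $r$, so that $Q(E)\le(1-c)\|E\|_F^2$. By (S13), $A$ is a local minimizer. ∎

## S5 Auxiliary Results

**Lemma S5.1.** *For a square-integrable random vector $X$ in $\mathbb R^p$, the map $\Sigma\mapsto\mathcal M(\Sigma^{1/2}X)$ is concave on positive semidefinite matrices.*

*Proof.* This map is the maximal value of $\mathbb E\langle X,X'\rangle$ over $X'\sim N(0,\Sigma)$. It is continuous in $\Sigma$ and $W_2$-continuous in the law of $X$. We may therefore consider a segment of positive definite matrices, and assume that $X$ is a finite Gaussian mixture with a common nonsingular covariance.

At a given point of the segment, a linear change of variables makes the segment $I+2tS$, with the point at $t=0$. Call the resulting function $m(t)$. It suffices to find, for each $\varepsilon>0$, a $C^2$ function $j\ge m$ near zero with $j(0)=m(0)$ and $j''(0)\le\varepsilon$. Indeed, suppose that $m$ dips below a chord $l$ on $[t_0,t_1]$. For small $\varepsilon$, the function $m-l+\varepsilon(t-t_0)(t_1-t)$ has an interior minimum. Every such $j$ at that point has $j''\ge2\varepsilon$.

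*Step 1: an upper bound.* Let $\nabla\varphi$ be the Brenier map from $N(0,I)$ to $X$, and let $H=\nabla^2\varphi$. We use two known facts.

- The Brenier map between smooth positive densities on $\mathbb R^p$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019).
- If $\nabla^2V\preceq\beta I$, the Brenier map from $e^{-V}$ to $N(0,I)$ is $\sqrt\beta$-Lipschitz. This is Caffarelli's contraction theorem; see Chewi and Pooladian (2023).

Our mixture satisfies both hypotheses, so $H$ is smooth and $H\succeq\delta I$ for some $\delta>0$.

For $f\in C_c^\infty$, Kantorovich duality gives the upper bound
$$j(t)=\int(\varphi+tf)\,dN(0,I+2tS)+\mathbb E(\varphi+tf)^*(X),$$
with equality at zero. The Gaussian density solves $\partial_t\rho=\operatorname{tr}(S\nabla^2\rho)$. Differentiation under the first integral is valid because $\varphi\in L^2(\gamma)$. The second integrand changes only on a compact set, and its second derivative at $t=0$ and $X=\nabla\varphi(z)$ is $\nabla f^\top H^{-1}\nabla f$. Integrating by parts, as (S1) permits, we obtain
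$$j''(0)=\mathbb E\big[Z^\top SHSZ-\operatorname{tr}(SHS)+2\langle\nabla f,SZ\rangle+\nabla f^\top H^{-1}\nabla f\big]=\|\eta+\nabla f\|^2-\Theta.$$
Here $\eta(z)=H(z)Sz$, $\|\eta\|^2=\mathbb E[\eta^\top H^{-1}\eta]$ and $\Theta=\mathbb E\operatorname{tr}(SHS)$. It remains to show that $\inf_f\|\eta+\nabla f\|^2\le\Theta$.

*Step 2: a Bochner identity.* We work with differential forms for the metric $H$ and the measure $\gamma\,dz$, and sum over repeated indices. Let $\alpha$ be a smooth, compactly supported 2-form, viewed as an antisymmetric matrix. Put $B=H^{-1}\alpha H^{-1}$ and $\partial_i^*=z_i-\partial_i$. Then $d^*\alpha=Hw$, where $w_j=\partial_i^*B_{ij}$. Two integrations by parts give
$$\|d^*\alpha\|^2=\mathbb E[B_{ij}H_{jl}\,\partial_i\partial_k^*B_{kl}]=\mathbb E\operatorname{tr}(BHB^\top)+\mathbb E[H_{jl}\,\partial_kB_{ij}\,\partial_iB_{kl}].$$
We used $\partial_i\partial_k^*=\partial_k^*\partial_i+1_{i=k}$. The terms with a derivative of $H$ vanish because $\nabla^3\varphi$ is symmetric and $B$ is antisymmetric.

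Since $\alpha=\frac12B_{ij}\,d(\partial_i\varphi)\wedge d(\partial_j\varphi)$, we also have $d\alpha=\frac12\,dB_{ij}\wedge d(\partial_i\varphi)\wedge d(\partial_j\varphi)$. The last integrand above and $|d\alpha|^2$ are invariant under linear changes of coordinates. At a given point, choose coordinates with $H=I$, and put $T_{kij}=\partial_kB_{ij}$. Then
$$|d\alpha|^2=\tfrac16\sum(T_{kij}+T_{ijk}+T_{jki})^2=\tfrac12|T|^2-T_{kij}T_{ikj}.$$
Hence $\|d^*\alpha\|^2+\|d\alpha\|^2\ge\mathbb E\operatorname{tr}(BHB^\top)$.

The symmetry of $\nabla^3\varphi$ also gives $\langle\eta,d^*\alpha\rangle=\mathbb E[B_{ij}\partial_i\eta_j]=\mathbb E[B_{ij}(SH)_{ij}]$. By Cauchy–Schwarz,
$$\langle\eta,d^*\alpha\rangle^2\le\Theta\big(\|d^*\alpha\|^2+\|d\alpha\|^2\big).\tag{S14}$$

*Step 3: projection.* The metric is complete, since $H\succeq\delta I$. By cutoffs and Friedrichs mollification (Demailly, 2012, §VIII.3), test forms are dense in the graph norm among forms with $\alpha,d\alpha,d^*\alpha\in L^2$. Thus (S14) holds for all such forms.

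Let $\alpha_1$ be the projection of a test form $\alpha$ onto the closed forms. Then $\alpha-\alpha_1$ is orthogonal to all exact test forms, so $d^*\alpha_1=d^*\alpha$. Applying (S14) to $\alpha_1$ gives $\langle\eta,d^*\alpha\rangle^2\le\Theta\|d^*\alpha\|^2$. The projection of $\eta$ onto the closure of $\{d^*\alpha\}$ therefore has squared norm at most $\Theta$.

The remaining component of $\eta$ is curl-free, so it equals $\nabla f_0$ for some $f_0\in H^1_{\mathrm{loc}}$. Truncate the values of $f_0$, multiply by a wide cutoff, and mollify. Since $H^{-1}\preceq I/\delta$, this approximates $\nabla f_0$ in $\|\cdot\|$ by gradients of functions in $C_c^\infty$. ∎

**Lemma S5.2.** *Let $f\in L^2(\gamma)$ on $\mathbb R^r$. Let $J^1,J^2$ be vector-valued measures such that $fe_1+J^1$ and $fe_2+J^2$ are curl-free. If $a>0$ and $a\ge3\sum_{v,l\le2}\int\gamma\,d|J^v_l|$, then*
$$\|f-\mathbb E_1f\|_1\le4a\big\{1+\log_+(\|f\|_2/a)\big\}.$$

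*Proof.* The hypothesis gives
$$\partial_1f=\partial_2J^2_1-\partial_1J^2_2,\qquad\partial_2f=\partial_1J^1_2-\partial_2J^1_1.\tag{S15}$$
Represent $Z$ as a Brownian motion at time one, and fix $s\in(0,1)$. For $t\in(0,1)$, reveal its first two coordinates up to time $t$ and the others up to time $s$.

Convolve $f$ and the matrix $(J_l^v)_{v,l\le2}$ with $N(0,\operatorname{diag}(1-t,1-t,1-s,\dots,1-s))$. The convolutions are smooth and satisfy (S15). Evaluating them at the revealed point gives continuous martingales $M_t$ and $N_t$, with $\mathbb E\|N_t\|_F\le a/3$. By Itô's formula and (S15), $d[M]\le2\,d[N]$.

We use Burkholder's weak-type inequality for Hilbert-valued martingales (Wang, 1995). It states that if $M'$ starts at zero and $d[M']\le d[N]$, then $\lambda\,\mathbb P(|M_t'|\ge\lambda)\le2\sup_t\mathbb E\|N_t\|$. Apply it to $(M_t-M_{t_0})/\sqrt2$, and let $t_0\to0$, $t\to1$ and $s\to1$. The variable $R=f-\mathbb E_1\mathbb E_2f$ then satisfies $\mathbb P(|R|>\lambda)\le a/\lambda$.

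Chebyshev's inequality also gives $\mathbb P(|R|>\lambda)\le\|f\|_2^2/\lambda^2$. Integrating these bounds yields $\mathbb E|R|\le2a\{1+\log_+(\|f\|_2/a)\}$. Finally, $f-\mathbb E_1f=R-\mathbb E_1R$. ∎

**Lemma S5.3.** *In the notation of Section S4.2, any two atoms satisfy*
$$\langle u,y_i-y_j\rangle^2\le2n^{3/2}\,|a_i-a_j|\,\mathcal E(u).$$

*Proof.* Let $(X_0,X_1)$ be the optimal coupling of the Gaussian laws conditioned on $P_i$ and on $P_j$. Put $V=X_1-X_0$ and $X_t=X_0+tV$. Both cells have mass at least $1/n$, so Bessel's inequality gives $|\mathbb EV|\le2\sqrt n$.

For $q>1$, the functional $\mu\mapsto\int(d\mu/d\gamma)^q\,d\gamma$ is convex along Wasserstein geodesics (Ambrosio et al., 2008, §9.4). Letting $q\to\infty$ shows that every $X_t$ has density at most $n\gamma$.

The segment almost surely misses any fixed affine subspace of codimension two. Indeed, its expected time within distance $\varepsilon$ of the subspace is $O(\varepsilon^2)$, whereas a segment that meets the subspace spends time at least $\min(1,\varepsilon/|V|)$ there. Thus the segment passes from cell to cell transversally, through relative interiors of facets.

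Now consider the slab of half-width $\varepsilon$ over $\Gamma_{kl}$. For small $\varepsilon$, a crossing segment spends time $2\varepsilon/|\langle\mathbf n_{kl},V\rangle|$ in it. The slab has Gaussian mass $2\varepsilon s_{kl}(1+o(1))$. Fatou's lemma gives
$$\mathbb E\,\frac{1\{\text{the segment crosses }\Gamma_{kl}\}}{|\langle\mathbf n_{kl},V\rangle|}\le n\,s_{kl}.\tag{S16}$$

At a crossing from $P_k$ to $P_l$, the convexity of $\varphi$ gives $\langle a_l-a_k,V\rangle=|a_l-a_k|\,|\langle\mathbf n_{kl},V\rangle|$. These positive numbers sum to $\langle a_j-a_i,V\rangle$. The increments $\langle u,y_l-y_k\rangle$ sum to $\langle u,y_j-y_i\rangle$. By Cauchy–Schwarz and (S16),
$$\langle u,y_i-y_j\rangle^2\le\mathbb E\langle a_j-a_i,V\rangle\cdot\mathbb E\sum_{\text{crossings}}\frac{\langle u,y_l-y_k\rangle^2}{|a_l-a_k|\,|\langle\mathbf n_{kl},V\rangle|}\le2\sqrt n\,|a_i-a_j|\cdot n\,\mathcal E(u).\qquad∎$$
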